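# Counting the Local Minima of Spectral Gromov-Wasserstein Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heat kernels appear to simplify the Gromov-Wasserstein loss landscape as the diffusion time $t$ grows. We ask whether the number of surviving local minima can be read off from the Laplacian spectrum. We answer this for 2-way partitioning of a uniformly random weighted graph with a prescribed spectrum. The expected number of local minima never increases with $t$, and under growth and spacing conditions on the spectrum it is asymptotic to
$$\sum_{j\ge2}\ \prod_{i\ge 2,\ i\ne j}\big|1-e^{t(\lambda_j-\lambda_i)}\big|^{-1}.$$
For regular graphs with Gaussian weights on $n$ nodes, spurious minima disappear at times of order $n^{2/3}$, where the expected count converges to a functional of the Airy point process. For $1\ll t\ll(n/\log n)^{2/3}$, a typical graph has $\exp(\Theta(nt^{-3/2}))$ of them. A spectral gap $\Delta$ above the Fiedler eigenvalue moves the transition of the expected count to the sharp location $(\Sigma_*n/\Delta)^{2/5}$, with an explicit constant $\Sigma_*\approx0.988$.

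## 1 INTRODUCTION

The Gromov-Wasserstein (GW) problem compares two weighted point sets by minimizing a quadratic loss over their couplings (Mémoli, 2011a). Xu et al. (2019) turned it into a graph partitioning method by matching a graph to a template of isolated nodes. The loss is not convex and is minimized in practice by local descent, so the reliability of the method depends on its local minima.

Chowdhury and Needham (2021), building on Mémoli (2011b), represented the graph by its heat kernel at a time $t$. They related the 2-way partition at large $t$ to the Fiedler vector. They also ran descent from many random couplings between pairs of graphs, and found that the losses reached become nearly equal as $t$ grows. This suggests that diffusion removes spurious local minima. It leaves open how many remain at a given time, and whether they vanish before the method has reduced to classical spectral clustering.

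Here we ask what the Laplacian spectrum says about the number of local minima. We study 2-way partitioning and average over all weighted graphs with a given spectrum. In this ensemble, diffusion never increases the expected number of local minima (Theorem 2), and that number has a closed asymptotic formula (Theorem 3). We also give a deterministic certificate, valid for any graph, that there are exponentially many local minima (Theorem 4).

We then locate the time at which the landscape becomes trivial. For Gaussian weights it is $n^{2/3}$, exactly for the expected count and up to a logarithmic factor for a typical graph (Theorems 5 and 6). Beyond this scale, the optimal partition already agrees with the Fiedler cut on almost every node. Even with a constant spectral gap, the expected count stays large until times of order $n^{2/5}$ (Theorem 7).

**Related literature.** Concavity of the loss forces its local minima to be extreme couplings; see Chowdhury and Needham (2021) and Vayer (2026). Maron and Lipman (2018) studied this property for graph matching by fixing the spectrum of the Hessian and randomizing its eigenvectors, which is close in spirit to our ensemble. Houry et al. (2026) explore GW landscapes numerically. These works give no formula for the number of local minima.

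The minima counted here are the fixed points of volume-constrained threshold dynamics (Jacobs et al., 2018). Without the volume constraint, van Gennip et al. (2014) bound the times at which such dynamics are frozen or trivial. Lederman et al. (2026) show that almost every partition is a fixed point of Lloyd's algorithm on noisy high-dimensional data. Their mechanism, the pull of a point on its own cluster, also underlies Theorem 4.

Locally stable states of Ising models with rotation-invariant couplings were counted by Parisi and Potters (1995), Degli Esposti et al. (2003) and Cherrier et al. (2003). Addario-Berry et al. (2019) give a rigorous count for the Sherrington-Kirkpatrick model. These results concern exponential growth in $n$ for a fixed spectral law. When $t\to\infty$, that growth rate vanishes, and locating the transition requires the count itself. The closest formula we know is due to Domokos et al. (2012), who count equilibria of finely discretized curves and surfaces. For an ellipse or a three-dimensional ellipsoid, their formula gives the terms of our sum. Finally, Fyodorov and Le Doussal (2014) found that the edge of a random matrix spectrum governs the trivialization of a smooth landscape by an external field.

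## 2 SPECTRAL GW BISECTION

**Spectral Partitioning Loss.** Let $G$ be a connected weighted graph on an even number $n\ge4$ of nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its heat kernel is $K^t=e^{-tL}$. Give $G$ the uniform distribution $p$. The two-node template has distribution $q=(\frac12,\frac12)$ and matrix $Q=\operatorname{diag}(q)$.

The couplings of $p$ and $q$ are the $n\times2$ matrices $C=\frac1{2n}(\mathbf 1+x,\ \mathbf 1-x)$, where $x$ lies in the polytope $P=[-1,1]^n\cap\mathbf 1^\perp$. The loss of Chowdhury and Needham (2021) becomes
$$\sum_{i,k}\sum_{j,l}(K^t_{ik}-Q_{jl})^2C_{ij}C_{kl}=\text{const}-\frac{x^TK^tx}{2n^2}.\tag{1}$$
The vertices of $P$ are the *bisections*, that is, the sign vectors with sum zero.

**Local Minimizers.** For a bisection $x$ and $h\in\mathbb R^n$, let $\operatorname{gap}_k(h;x)$ be the $k$th smallest entry of $h$ on $\{x=1\}$ minus its $k$th largest entry on $\{x=-1\}$. Then $\operatorname{gap}_1(h;x)>0$ says that $x$ is the *median cut* of $h$, which we denote by $\sigma(h)$.

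The function $x^TK^tx$ is strictly convex, so its local maximizers on $P$ are vertices. If $\operatorname{gap}_1(K^tx;x)>0$, it decreases to first order in every feasible direction from $x$. Otherwise some exchange of two nodes is a direction with nonnegative derivative, and strict convexity makes the function increase along it. This proves the following.

**Lemma 1.** *The local minimizers of (1) are the bisections $x$ with $\operatorname{gap}_1(K^tx;x)>0$.*

These are the fixed points of the conditional gradient step $x\mapsto\sigma(K^tx)$. We write $N_t$ for their number, identifying $x$ with $-x$. Since the template masses are equal, the relevant Fiedler partition is the median cut of the Fiedler vector.

**Random Graphs with a Given Spectrum.** Fix the eigenvalues and put
$$L=\sum_{j\ge2}\lambda_j\phi_j\phi_j^T,$$
where $\Phi=(\phi_2,\dots,\phi_n)$ is a uniformly random orthonormal basis of $\mathbf 1^\perp$.

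Adding a constant to $\lambda_2,\dots,\lambda_n$ adds a constant to every edge weight. It only rescales $x^TK^tx$, so the local minimizers do not change. We may therefore assume $\lambda_2>n(\lambda_n-\lambda_2)$, which makes every edge weight positive. The ensemble is then the uniform distribution on weighted graphs with this spectrum. We write
$$\bar N_t=\mathbb E_\Phi N_t,\qquad \xi_j=t(\lambda_j-\lambda_2),\qquad \nu(z)=\#\{j\ge2:\xi_j\le z\}.$$

A tie between bisections $x\neq\pm x'$ means that $(x-x')^TK^t(x+x')=0$. These two vectors are orthogonal and nonzero, so a tie has probability zero unless $\lambda_2=\lambda_n$. Outside that case, $N_t-1$ is the number of spurious local minima.

## 3 COUNTING LOCAL MINIMA

**Monotonicity.** The first result holds for every spectrum and every size.

**Theorem 2.** *The expected count $\bar N_t$ is a nonincreasing function of each rescaled gap $\xi_{j+1}-\xi_j$, and hence of $t$. It tends to $\frac12\binom n{n/2}$ as $t\to0$. If $\lambda_2<\lambda_3$, it tends to $1$ as $t\to\infty$.*

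**A Spectral Formula.** For a simple spectrum, define
$$Z_j=\prod_{i\ge2,\ i\ne j}\big|1-e^{t(\lambda_j-\lambda_i)}\big|^{-1}.$$

**Theorem 3.** *Let $n\to\infty$, with the spectrum and $t$ depending on $n$. Suppose that, for a constant $\Gamma$,*

1. *$\nu(2z)\le\Gamma\nu(z)$ for all $z>0$;*
2. *$\xi_{j+1}-\xi_j\ge n^{-\Gamma}$ for $2\le j<n$;*
3. *$\xi_{j+1}-\xi_j\ge n^{-1/10}$ for those $2\le j<n$ with $\xi_j\le\log^2n$.*

*Then*
$$\bar N_t=(1+o(1))\sum_{j=2}^nZ_j.$$

The proof assigns a family of local minima to each eigenvector $\phi_j$, and $Z_j$ is the expected size of that family. The product $Z_j$ equals $|\det(I-J)|^{-1}$, where $J$ is the derivative of normalized power iteration at $\phi_j$. This is the weight familiar from the fixed point formula of Atiyah and Bott (1967). For $j\ge3$ the eigenvector is unstable under power iteration, yet rounding to a bisection creates stable fixed points associated with it.

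**A Certificate for a Single Graph.** A large expectation need not describe a typical graph. To obtain typical lower bounds we use the following deterministic result. Let
$$\rho_{ij}=K^t_{ii}+K^t_{jj}-2K^t_{ij}$$
be the squared diffusion distance.

**Theorem 4.** *Let $G$ be any connected weighted graph of even order, and suppose that $\rho_{ij}>\rho>0$ for all $i\ne j$. If a global minimizer $x$ of (1) satisfies $\operatorname{gap}_k(K^tx;x)\le\frac32\rho$, then $N_t\ge\frac12e^{k/512}$.*

Thus $k$ nearly undecided nodes on each side of the optimal cut force exponentially many local minima. No independence between those nodes is assumed.

## 4 DIFFUSION TIME THRESHOLDS

**Gaussian Graphs.** Put $m=n-1$. Let $\mu_1>\dots>\mu_m$ be the eigenvalues of an $m\times m$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/m$. The *Gaussian graph* is the ensemble above with $\lambda_{j+1}=\text{const}-\mu_j$. Equivalently, its weight matrix is a constant matrix plus a GOE matrix conditioned to have zero row sums. It is a Gaussian analogue of a random regular graph.

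The variables $m^{2/3}(\mu_j-2)$ converge jointly in law to the points $\mathfrak a_1>\mathfrak a_2>\cdots$ of the Airy$_1$ point process (Ramírez et al., 2011). For $z\geq0$, define
$$\Sigma(z)=-\frac1\pi\int_0^\infty\sqrt y\,\log|1-e^{z-y}|\,dy.$$
This function is continuous, tends to $-\infty$, and satisfies $\Sigma(0)=\zeta(5/2)/(2\sqrt\pi)$. Let $\Sigma_*$ be its maximum and $z_0$ its largest zero. Numerically, $\Sigma_*\approx0.988$ and $z_0\approx3.48$; the proofs do not use these values.

**Theorem 5.** *For the Gaussian graph, the expected count given the spectrum behaves as follows.*

*(a) If $1\ll t\ll n^{2/3}$, then $\log\bar N_t/(nt^{-3/2})\to\Sigma_*$ in probability.*

*(b) If $t=\tau n^{2/3}$ with $\tau>0$ fixed, then $\bar N_t$ converges in law to*
$$Z^{\mathrm{Ai}}_\tau=\sum_{j\ge1}\prod_{i\ne j}\big|1-e^{\tau(\mathfrak a_i-\mathfrak a_j)}\big|^{-1},$$
*which lies in $(1,\infty)$ almost surely.*

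*(c) If $t\gg n^{2/3}$, then $\bar N_t\to1$ in probability.*

**Typical Landscapes.** The order $nt^{-3/2}$ also describes individual graphs.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for every $\epsilon>0$, the Gaussian graph has the following properties with probability tending to one.*

*(a) If $1\ll t\ll(n/\log n)^{2/3}$, then*
$$c_0\,nt^{-3/2}\le\log N_t\le(\Sigma_*+\epsilon)\,nt^{-3/2}.$$
*Moreover, every local minimizer $x$ satisfies $x^TK^tx\ge(e^{-z_0}-\epsilon)\max_{y\in P}y^TK^ty$.*

*(b) If $t\gg n^{2/3}$, then $N_t=1$. Up to sign, the minimizer differs from $\sigma(\phi_2)$ on at most $\epsilon n$ nodes.*

**Graphs with a Spectral Gap.** To model a dominant large-scale feature, take the Gaussian graph and lower $\lambda_2$ by a fixed $\Delta>0$, keeping the other eigenvalues and all eigenvectors. On $\mathbf 1^\perp$, the normalized heat kernel is then close to rank one after a time of order $\log n$. The expected count takes much longer to settle.

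**Theorem 7.** *For this graph, put $t_*=(\Sigma_*n/\Delta)^{2/5}$ and fix $\epsilon\in(0,1)$. If $t\ge(1+\epsilon)t_*$, then $\bar N_t\to1$ in probability, and so $\mathbb P(N_t=1)\to1$. If $t\le(1-\epsilon)t_*$, then $\bar N_t\ge\exp(\epsilon\Delta t_*)$ with probability tending to one.*

## 5 DISCUSSION

For 2-way partitioning of a random graph with a given spectrum, the smoothing effect observed by Chowdhury and Needham (2021) is monotone on average and has an explicit size. For Gaussian weights, a growing diffusion time makes the number of local minima subexponential. It does not remove them until the time is within a logarithmic factor of the scale on which the Fiedler vector takes over.

The results have three limitations. First, apart from Theorem 4, they require uniformly random eigenvectors. We do not prove them for unweighted random graphs, for larger templates, or for the matching of two large graphs. Second, Theorem 6 leaves open the sharp constant for a typical graph, as well as a window of width $(\log n)^{2/3}$ in time. Third, the lower bound in Theorem 7 concerns the expected count, and a typical graph with a spectral gap might lose its spurious minima earlier.

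## A Proofs of Theorems

Throughout, $m=n-1$ and the coordinates of $\mathbb R^m$ are indexed by $2,\dots,n$. The letters $c,C$ denote positive constants. Put
$$d_j=e^{-\xi_j},\qquad D=\operatorname{diag}(d_j),\qquad A=\Phi D\Phi^T.$$
On $\mathbf 1^\perp$, the matrix $A$ is a positive multiple of $K^t$. For a unit vector $u\in\mathbb R^m$, define its *alignment* and *depth* by
$$R=\frac{\langle u,Du\rangle^2}{|Du|^2}\in[0,1],\qquad \chi=\log\frac{\langle u,Du\rangle}{|Du|^2}\in[0,\xi_n].$$
For a bisection $x$ we evaluate these at $u=\Phi^Tx/\sqrt n$, which is uniform on the sphere. Then
$$x^TAx/n=Re^{-\chi}.\tag{2}$$

### A.1 Theorem 2

*Proof.* We derive a counting identity in a form that will also serve for Theorem 6. For $1\le k\le n/2$ and $0\le\gamma\le2$, consider the conditions
$$\operatorname{gap}_1(h;x)>0,\qquad \operatorname{gap}_k(h;x)\ge\gamma\langle h,x\rangle/n.\tag{3}$$

Fix a bisection $x$. Multiplying $\Phi$ on the left by an orthogonal map fixing $\mathbf 1$ and $x$ preserves both $u$ and the law of $\Phi$. Hence, given $u$, the direction of $Ax$ is distributed as $h_R$, where
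$$h_a=\sqrt{a/n}\;x+\sqrt{1-a}\;\omega$$
and $\omega$ is a uniform unit vector orthogonal to $\mathbf 1$ and $x$. Define
$$w_{k,\gamma}(a)=\tfrac12\tbinom n{n/2}\,\mathbb P\big(h_a\text{ satisfies (3)}\big),\qquad w=w_{1,0}.$$
These functions do not depend on the spectrum. They are nondecreasing, because
$$\operatorname{gap}_k(h_a;x)=2\sqrt{a/n}+\sqrt{1-a}\,\operatorname{gap}_k(\omega;x),\qquad \langle h_a,x\rangle/n=\sqrt{a/n}.$$
Summing over bisections gives, for every Borel set $U=-U$,
$$\mathbb E\,\#\{\pm x:\ Ax\text{ satisfies (3)},\ u\in U\}=\mathbb E[w_{k,\gamma}(R);\,u\in U].\tag{4}$$
In particular, $\bar N_t=\mathbb E\,w(R)$.

Now increase $\xi_i$ at unit speed for all $i>j$. The derivative of $\log R$ is
$$2\,\frac{\sum_{i>j}u_i^2d_i^2}{\sum_iu_i^2d_i^2}-2\,\frac{\sum_{i>j}u_i^2d_i}{\sum_iu_i^2d_i}.$$
This is nonpositive because the $d_i$ are nonincreasing, which proves monotonicity. The limit as $t\to0$ follows from Lemma 1 and $K^t\to I$.

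Identity (4) also holds for $D=\operatorname{diag}(1,0,\dots,0)$. In that case $R$ equals $R_0:=u_2^2$, and the only bisections with $\operatorname{gap}_1(Ax;x)>0$ are $\pm\sigma(\phi_2)$. Therefore
$$\mathbb E\,w(R_0)=1.\tag{5}$$
If $\lambda_2<\lambda_3$, then $R\to R_0$ almost surely as $t\to\infty$. Since $w$ is bounded and monotone and $R_0$ has a density, $\bar N_t\to1$. ∎

### A.2 Theorem 3

We never compute $w$. Instead we compare the tails of $R$ and $R_0$, and then apply (5).

**The rank-one case.** For $a\in[0,1]$ write $s=1-a$. Projecting the sphere onto $\mathbb R^{m-1}$ gives
$$\beta(a):=\mathbb P(R_0\ge a)=\frac2{|S^{m-1}|}\int_{|y|^2\le s}\frac{dy}{\sqrt{1-|y|^2}}.\tag{6}$$
Let $\alpha\asymp n^{-1/2}$ be $2/|S^{m-1}|$ times the volume of the unit ball in $\mathbb R^{m-1}$. Then
$$\alpha s^{(m-1)/2}\le\beta(a)\le a^{-1/2}\alpha s^{(m-1)/2}.\tag{7}$$

By (4), the measure $w(a)\mathbb P(R_0\in da)$ is the law of $R_*=\langle\phi_2,\sigma(\phi_2)\rangle^2/n$. Realize $\phi_2$ by centering and normalizing a standard Gaussian vector $g\in\mathbb R^n$. The quantity
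$$\frac{\langle g,\sigma(g)\rangle}n=\min_b\frac1n\sum_i|g_i-b|$$
is $n^{-1/2}$-Lipschitz in $g$, and its mean tends to $\sqrt{2/\pi}$. Gaussian concentration gives $\mathbb P(|R_*-2/\pi|>\epsilon)\le e^{-c_\epsilon n}$ for large $n$.

For $0<\epsilon\le1/10$, put $a_\pm=2/\pi\pm\epsilon$ and
$$f_\epsilon(a)=w(\min(a,a_-))+w(a)\mathbf 1_{\{a\ge a_+\}}.$$
This function is nondecreasing, is at most $2^n$, and dominates $w$ outside $[a_-,a_+]$. By (7), $\beta(a_-+\epsilon/2)\le\beta(a_-)/2$ for large $n$. Hence $w(a_-)\beta(a_-)\le2\,\mathbb P(R_*\le2/\pi-\epsilon/2)$, and so
$$\mathbb Ef_\epsilon(R_0)\le e^{-c_\epsilon n}.\tag{8}$$

With $\epsilon=1/10$, define $w^\circ(a)=w(\tilde a)-w(a_-)$, where $\tilde a$ is the point of $[a_-,a_+]$ nearest to $a$. Then
$$0\le w-w^\circ\le f_{1/10},\qquad \mathbb E\,w^\circ(R_0)=1-o(1).\tag{9}$$
The function $w^\circ$ is a positive mixture of indicators of half-lines with endpoints in $(\frac12,\frac34)$. A comparison of tails on $[\frac12,\frac34]$ therefore yields the same comparison of the expectations of $w^\circ$.

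**A general upper bound.** Put
$$b_i(z)=1-e^{z-\xi_i},\qquad B_z=\operatorname{diag}(b_i(z)),\qquad V(z)=-\tfrac12\sum_i\log\big(b_i(z)^2+1/n\big).$$
Since $B_z=I-e^zD$, expanding the square gives
$$|B_zu|^2=1-R+R(1-e^{z-\chi})^2.\tag{10}$$

For an invertible matrix $B$, the direction $Bu/|Bu|$ has density $|\det B|^{-1}|B^{-1}\omega|^{-m}$ with respect to a uniform unit vector $\omega$. Consequently,
$$\mathbb P(|Bu|^2\le s)\le s^{m/2}\,|\det B|^{-1}\,\mathbb P(|B^{-1}\omega|^2\ge1/s).\tag{11}$$

**Lemma 8.** *Let $\eta=\frac12n^{-1/2}$. For every nondecreasing $f:[0,1]\to[0,2^n]$ and $0\le z_1\le z_2$,*
$$\mathbb E[f(R);\,z_1\le\chi\le z_2]\le Cn\big(\mathbb Ef(R_0)+2^{-n}\big)\int_{z_1}^{z_2+\eta}e^{V(z)}dz.$$

*Proof.* If $R\ge a$, then (10) gives $|B_zu|^2\le s+1/n$ for every $z\in[\chi,\chi+\eta]$. Thus, for a finite union $I$ of intervals,
$$\mathbb P(R\ge a,\ \chi\in I)\le\eta^{-1}\int_{I+[0,\eta]}\mathbb P(|B_zu|^2\le s+1/n)\,dz.\tag{12}$$
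Apply (11) to $(B_z^2+n^{-1}\mathrm{Id})^{1/2}$. For $a\le15/16$, the integrand is at most
$$(s+2/n)^{m/2}e^{V(z)}\le Cs^{m/2}e^{V(z)}.$$
By (7), the left side of (12) is then at most $Cn\beta(a)\int e^V$. Integrating over level sets proves the bound for $f(\min(R,15/16))$. The event $R>15/16$ contributes at most $2^n\cdot C\sqrt n\,4^{-m}\int e^V$. ∎

**The main term.** Put $\ell=\log^2n$ and $\delta=n^{-2/5}$. Under condition 3 of the theorem, we can choose $\ell'\in[\ell/2,\ell/2+1]$ at distance at least $\delta$ from every $\xi_j$.

**Lemma 9.** *Under condition 3 alone,*
$$\mathbb E[w(R);\,\chi\le\ell']=(1+o(1))\sum_{\xi_j\le\ell'}Z_j.$$

*Proof.* Let $T=\{i:\xi_i\le\ell\}$, so that $|T|\le1+\ell n^{1/10}$. For $z\le\ell'+1$ and $i\notin T$, we have $b_i(z)=1-O(e^{-\ell/2})$. Hence $V(z)\le n^{1/8}$ in this range. By Lemma 8, (8) and (9), replacing $w$ by $w^\circ$ costs $o(1)$.

Since $Z_2\ge1$, it suffices to prove, uniformly for $a\in[\frac12,\frac34]$, that
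$$\mathbb P(R\ge a,\ \chi\le\ell')=(1+o(1))\,\beta(a)\sum_{\xi_j\le\ell'}Z_j.\tag{13}$$
We use the standard bound $\mathbb P(|\omega_T|^2\ge b)\le e^{-cnb}$ for $nb\ge C|T|$, where $\omega_T$ is the restriction of a uniform unit vector to $T$.

*Depth away from the spectrum.* Let $I$ consist of the points of $[0,\ell']$ at distance at least $\delta$ from every $\xi_j$. For $z\in I+[0,\eta]$, all $|b_i(z)|$ are at least $\delta/4$. Therefore
$$|\det B_z|^{-1}\le e^{n^{1/8}},\qquad |B_z^{-1}\omega|^2\le1+o(1)+16\delta^{-2}|\omega_T|^2.$$
Since $s+1/n\le2/3$, the last event in (11) requires $|\omega_T|^2\ge\delta^2/40$. By (7), (11) and (12),
$$\mathbb P(R\ge a,\ \chi\in I)\le Cn\ell\,e^{n^{1/8}-cn^{1/5}}\beta(a)=o(\beta(a)).$$

*Depth near an eigenvalue.* Fix $j$ with $\xi_j\le\ell'$, and let $\mathcal E_j=\{R\ge a,\ |\chi-\xi_j|<\delta\}$. Let $y$ be $u$ with coordinate $j$ removed, and let $B$ be $B_{\xi_j}$ with its zero row and column removed. Put $v=By$, which we identify with $B_{\xi_j}u$. Since $|\det B|^{-1}=Z_j$, the density of $v$ is
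$$\frac{2Z_j}{|S^{m-1}|}\big(1-|B^{-1}v|^2\big)^{-1/2}\quad\text{on }\{|B^{-1}v|<1\}.\tag{14}$$
On $\mathcal E_j$, identity (10) gives $|v|^2\le s+2\delta^2$.

Call $v$ *exceptional* if $|v_T|^2>n^{-3/4}|v|^2$. Exceptional directions form a fraction at most $e^{-cn^{1/4}}$ of all directions. To integrate (14) along a ray, note that for any $b,\kappa>0$,
$$\int_0^{\min(b,1/\kappa)}\frac{\varrho^{m-2}\,d\varrho}{\sqrt{1-\kappa^2\varrho^2}}\le\frac\pi2\,b^{m-1}.$$
Taking $b^2=s+2\delta^2$, we find that exceptional vectors contribute at most
$$CZ_j\beta(a)\,e^{Cn^{1/5}-cn^{1/4}}=o(Z_j\beta(a))$$
to $\mathbb P(\mathcal E_j)$.

Now let $v$ be nonexceptional with $|v|^2\le2/3$. For $i\in T\setminus\{j\}$ we have $|b_i(\xi_j)|\ge\frac12n^{-1/10}$. Thus $y=B^{-1}v$ satisfies
$$|y|^2=|v|^2+o(1),\qquad \langle v,y-v\rangle=O(n^{1/10-3/4}).$$
In particular, $v$ lies in the support of (14), and $|u-v|^2\ge u_j^2\ge1/4$. Since $Du=d_j(u-v)$,
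$$e^{\chi-\xi_j}=1+\frac{\langle v,y-v\rangle}{|u-v|^2}=1+O(n^{-13/20}).$$
It follows that $|\chi-\xi_j|<\delta$, and (10) gives $0\le|v|^2-(1-R)\le Cn^{-13/10}$.

Among nonexceptional vectors, $\mathcal E_j$ therefore lies between the balls $\{|v|^2\le s\}$ and $\{|v|^2\le s+Cn^{-13/10}\}$. The ratio of their radii is $1+o(1/n)$. On these vectors, (14) is $(1+o(1))Z_j$ times the density in (6). Hence $\mathbb P(\mathcal E_j)=(1+o(1))Z_j\beta(a)$, uniformly in $j$ and $a$. The events $\mathcal E_j$ are disjoint, so (13) follows. ∎

*Proof of Theorem 3.* It remains to discard large depths. For $z\ge\ell/2$, split the terms of $V(z)$ into three groups.

- Each of the $\nu(z/2)\ge1$ terms with $\xi_i\le z/2$ is at most $1-z/2$.
- There are at most $\Gamma^2\nu(z/2)$ terms with $z/2<\xi_i\le2z$, and each is at most $C\log n$.
- The terms with $\xi_i>2z$ sum to at most $2ne^{-z}$.

Since $z\gg\log n$, we obtain $V(z)\le-z/4$. Lemma 8 and (5) give $\mathbb E[w(R);\chi>\ell']=o(1)$.

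By condition 2, the same argument gives $\log Z_j\le-\xi_j/4$ when $\xi_j>\ell'$. These $Z_j$ sum to $o(1)$, and Lemma 9 completes the proof. ∎

### A.3 Theorem 4

*Proof.* We perturb the objective by a small random linear term. Every perturbed optimum will be a local optimum of the original problem, and the expected gain will be too large to come from a small set of bisections.

Write $K=K^t$ and $h=Kx$. Let $i_1,\dots,i_k$ be the nodes of $\{x=1\}$ with the smallest values of $h$. Let $j_1,\dots,j_k$ be the nodes of $\{x=-1\}$ with the largest values. Put $y_l=e_{j_l}-e_{i_l}$, so that
$$\langle h,y_l\rangle\ge-\tfrac32\rho,\qquad y_l^TKy_l>\rho.$$
For independent Bernoulli variables $b_l$ of mean $1/8$, define
$$\theta=\frac\rho2\sum_l\Big(b_l-\frac18\Big)y_l,\qquad H(x')=x'^TKx'+2\langle\theta,x'\rangle.$$

Let $x'$ maximize $H$ over bisections. Exchanging nodes $i,j$ with $x'_i=1$ and $x'_j=-1$ cannot increase $H$. Therefore
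$$(Kx')_i-(Kx')_j\ge\rho_{ij}+\theta_j-\theta_i\ge\rho_{ij}-\rho>0.$$
By Lemma 1, $x'$ belongs to the set $\mathcal L$ of local minimizers of (1), which has $2N_t$ elements.

Put $Y=\sum_lb_ly_l$, so that $x+2Y$ is a bisection. Since $K$ is positive semidefinite, $\mathbb E\,Y^TKY\ge\frac7{64}k\rho$. Hence
$$\mathbb E[H(x+2Y)-H(x)]=4\,\mathbb E\big[\langle h,Y\rangle+Y^TKY+\langle\theta,Y\rangle\big]\ge4k\rho\Big(-\frac3{16}+\frac7{64}+\frac7{64}\Big)=\frac{k\rho}8.$$

On the other hand, global optimality of $x$ gives
$$\max H-H(x)\le\max_{x'\in\mathcal L}\ \rho\sum_l\Big(b_l-\frac18\Big)\langle y_l,x'-x\rangle.$$
Here $|\langle y_l,x'-x\rangle|\le4$. By Hoeffding's lemma, each variable in the maximum is centered and sub-Gaussian with variance parameter $4k\rho^2$. The expected maximum is at most $\rho\sqrt{8k\log(2N_t)}$. Comparing the two bounds gives $\log(2N_t)\ge k/512$. ∎

### A.4 Theorem 5

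We first record a lower bound that needs no spacing condition.

**Lemma 10.** *Fix $j$ and $\epsilon\in(0,1)$, and put $\tilde b_i=\max(\epsilon,|b_i(\xi_j)|)$. If $\sum_{i\ne j}\tilde b_i^{-2}\le\frac32(m-1)$ and $n$ is large, then $\bar N_t\ge c\prod_{i\ne j}\tilde b_i^{-1}$.*

*Proof.* Let $\tilde B=\operatorname{diag}(\tilde b_i)_{i\ne j}$, and let $y$ be $u$ with coordinate $j$ removed. By (10), $1-R\le|\tilde By|^2$. The density of $y$ is at least $2/|S^{m-1}|$ on the unit ball.

By Markov's inequality, at least a quarter of all directions $\omega$ satisfy $|\tilde B^{-1}\omega|^2\le2$. If $v$ has such a direction and $|v|^2\le s\le1/2$, then $\tilde B^{-1}v$ lies in the unit ball. For $a\ge1/2$, this gives
$$\mathbb P(R\ge a)\ge\frac{\alpha s^{(m-1)/2}}{4\det\tilde B}\ge\frac{c\,\beta(a)}{\det\tilde B}.$$
Now apply (9). ∎

Next we collect the facts needed about the GOE. Put
$$M(y)=\#\{j:\mu_j\ge y\},\qquad F(y)=\frac m{2\pi}\int_y^\infty\sqrt{(4-v^2)_+}\,dv.$$

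**Lemma 11.** *There is a tight sequence of random variables $\Gamma_n\ge1$ such that, for all $y$ and $k<m$,*
$$|\mu_1-2|+|\mu_m+2|\le\Gamma_nm^{-2/3},\qquad |M(y)-F(y)|\le\Gamma_n(1+F(y))^{3/4},$$
$$\mu_k-\mu_{k+1}\ge\Gamma_n^{-1}k^{-4}m^{-2/3}.$$

*Proof.* The first bound follows from convergence to the Airy process and symmetry.

For the second, we compare with the Gaussian unitary ensemble (GUE), following O'Rourke (2010). Superimpose independent GOE spectra of sizes $m$ and $m+1$, both with off-diagonal variance $1/m$. The even-numbered points form a GUE spectrum of size $m$ with the same variance (Forrester and Rains, 2001). By interlacing,
$$M+M'=2M_U+O(1),$$
where $M'$ is an independent copy of $M$ and $M_U$ is the GUE counting function.

Götze and Tikhomirov (2005) proved $\sup_y|\mathbb EM_U(y)-F(y)|\le C$. The GUE is determinantal with a Hermitian kernel, so $\operatorname{Var}M_U\le\mathbb EM_U$. Hence $\mathbb E(M-F)^2\le C(1+F)$. Choose $y_k\in[-2,2]$ with $F(y_k)=k^4$ for $0\le k\le m^{1/4}$. Then
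$$\mathbb E\sum_k\frac{(M(y_k)-k^4)^2}{(1+k)^6}\le C.$$
Monotonicity of $M$ and $F$ extends the resulting bound from the points $y_k$ to all $y$.

For the third bound, recall that the ordered eigenvalues have density proportional to $\prod_{i<j}(\mu_i-\mu_j)\,e^{-m\sum\mu_i^2/4}$. It vanishes on the boundary of its domain. Integrating its derivative in the direction $e_1+\dots+e_k$ gives
$$\mathbb E\sum_{j\le k<i}\frac1{\mu_j-\mu_i}=\frac m2\,\mathbb E\sum_{j\le k}\mu_j\le\frac{km}2\,\mathbb E\mu_1=k\,\mathbb E\sum_{i>1}\frac1{\mu_1-\mu_i}.$$
The last equality is the case $k=1$ of the first. For $i>k+1$, use $\mu_j\le\mu_1$ to cancel the corresponding terms. With $S=\mu_1-\mu_2$, what remains implies
$$\mathbb E(\mu_k-\mu_{k+1})^{-1}\le k^2\,\mathbb ES^{-1}.$$

The joint density divided by $S$ is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $S$ has density $yf(y)$ with $f$ log-concave on $(0,\infty)$. Such functions satisfy $\int f\int y^2f\le2(\int yf)^2$ (Karlin et al., 1961), which says that $\mathbb ES^{-1}\le2/\mathbb ES$. Convergence to the Airy process and Fatou's lemma give $\mathbb ES\ge cm^{-2/3}$. Thus $\sum_kk^{-4}m^{-2/3}(\mu_k-\mu_{k+1})^{-1}$ has bounded expectation, which proves the third bound. ∎

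**Deterministic spectral estimates.** Put $r=nt^{-3/2}$. Assume that $t\to\infty$ and that $r$ is bounded away from zero. By tightness, it suffices to work with sequences of spectra along which $\Gamma_n$ is bounded. Constants may depend on these two bounds.

Let $\bar\nu(z)=F(2-z/t)$. For $z\ge0$,
$$\bar\nu'(z)=\frac{mr}{n\pi}\sqrt{z\Big(1-\frac z{4t}\Big)_+},\qquad \bar\nu(z)\asymp r\min(z,t)^{3/2}.$$
We have $\nu(z)=M(\mu_1-z/t)$. Shifting the argument of $F$ by $O(m^{-2/3})$ changes it by $O((1+F)^{1/3})$. Lemma 11 therefore gives
$$|\nu-\bar\nu|\le C(1+\bar\nu)^{3/4},\qquad \xi_{j+1}-\xi_j\ge c\,r^{-2/3}j^{-4},\qquad \xi_n+1\le5t.\tag{15}$$

Since $\nu\ge1$, it follows that $\nu\asymp1+\bar\nu$. Conditions 1 and 2 of Theorem 3 hold. Condition 3 holds when $r\le n^{1/100}$, because the relevant indices satisfy $j\le Cr\log^3n$.

Define
$$W(z)=-\sum_{i\ne j(z)}\log|b_i(z)|,$$
where $\xi_{j(z)}$ is a rescaled eigenvalue nearest to $z$. Then $Z_j=e^{W(\xi_j)}$ and $V\le W+\frac12\log n$. We claim that, for $z\ge0$,
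$$W(z)=-\int\log|1-e^{z-y}|\,d\bar\nu(y)+O\big(r^{4/5}(1+z)^{11/5}\big).\tag{16}$$

To see this, write $-\log|1-e^y|=\psi(y)-y_+$ with $\psi(y)=-\log(1-e^{-|y|})$, and put $X=2+r(1+z)^{3/2}$. Eigenvalues within distance one of $z$ have index at most $CX$. By (15), $|z-\xi_i|\ge cX^{-5}$ for all $i\ne j(z)$. We may thus truncate $\psi$ at height $C\log X$ without changing $W(z)$. This changes the integral by $O(1)$, and restoring the omitted index costs $O(z+\log X)$.

Now integrate by parts against $\nu-\bar\nu$. The truncated $\psi$ has total variation $O(\log X)$ and exponential tails, so it contributes $O(X^{3/4}\log X)$. The function $(z-y)_+$ contributes $O(zX^{3/4})$. The total error is $O((1+z)X^{4/5})$, which proves (16).

For $z\le5t$, we have
$$\int\psi(z-y)\,d\bar\nu(y)\le Cr\sqrt{1+z},\qquad \int(z-y)_+\,d\bar\nu(y)\ge crz^{5/2}.$$
Together with (16), this yields
$$W(z)\le r(C-z)\ \text{ on }[0,5t],\qquad W/r\to\Sigma\ \text{ locally uniformly if }r\to\infty.\tag{17}$$
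When $r\to\infty$, (15) also shows that $r^{-1}d\nu$ converges to $\pi^{-1}\sqrt y\,dy$ against continuous functions with exponential decay. In particular,
$$\operatorname{tr}D=(1+o(1))\frac r{2\sqrt\pi}.\tag{18}$$

*Proof of Theorem 5.* (a) Here $1\ll r\ll n$. By (17), $W(z)\le(\Sigma_*+o(1))r-z$ uniformly on $[0,5t]$. If $r>n^{1/100}$, Lemma 8 gives $\log\bar N_t\le(\Sigma_*+o(1))r$. If $r\le n^{1/100}$, the same bound follows from Theorem 3 and (18).

For the lower bound, let $z_*$ maximize $\Sigma$, and use (15) to choose $j$ with $\xi_j\to z_*$. Fix $\epsilon\in(0,1)$. Since $\tilde b_i^{-2}\le1+C_\epsilon d_i$ and $\operatorname{tr}D=o(n)$, Lemma 10 applies. It gives
$$\liminf\frac{\log\bar N_t}r\ge-\frac1\pi\int_0^\infty\sqrt y\,\log\max\big(\epsilon,|1-e^{z_*-y}|\big)\,dy.$$
The right side tends to $\Sigma_*$ as $\epsilon\to0$.

(b) Here $r=\tau^{-3/2}$, so Theorem 3 applies. By Skorokhod representation, any subsequence has a further subsequence along which we may assume that $\Gamma_n$ and every $m^{2/3}(\mu_k-2)$ converge almost surely.

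By (15), $\xi_i\ge ci^{2/3}-1$, so each product $Z_j$ converges to the corresponding Airy product. By (17), $Z_j\le Ce^{-r\xi_j}$. Dominated convergence gives $\sum_jZ_j\to Z_\tau^{\mathrm{Ai}}<\infty$. The first term of $Z^{\mathrm{Ai}}_\tau$ already exceeds one.

(c) As $\tau\to\infty$, the first term of $Z^{\mathrm{Ai}}_\tau$ decreases to one and every other term decreases to zero. Hence $Z^{\mathrm{Ai}}_\tau\to1$ almost surely. By Theorem 2, $1\le\bar N_t\le\bar N_{\tau n^{2/3}}$ for each fixed $\tau$ and large $n$. Apply (b) and let $\tau\to\infty$. ∎

### A.5 Theorem 6

*Proof.* We condition on a spectrum as in Section A.4. "With high probability" means with probability tending to one.

(a) Here $\log n\ll r\ll n$. The upper bound on $N_t$ follows from Theorem 5(a) and Markov's inequality.

By (17), $\int_0^{5t}e^V=e^{o(n)}$. Lemma 8 and (8) then show that, with high probability, every local minimizer satisfies
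$$|R-2/\pi|\le\epsilon.\tag{19}$$
Lemma 8 and (17) also bound the expected number of local minimizers of depth at least $z_0+\epsilon$ by $Cn^{3/2}e^{-c_\epsilon r}=o(1)$. Since $\epsilon$ is arbitrary, (2) proves the assertion about their values.

For the lower bound on $N_t$, we verify the hypotheses of Theorem 4, which are unchanged when $K^t$ is replaced by $A$. Let $\epsilon$ now be a small absolute constant, and put
$$\Lambda=\operatorname{tr}D,\qquad \rho=(2-\epsilon)\frac\Lambda n,\qquad k=\Big\lfloor\frac\Lambda{250}\Big\rfloor,\qquad \gamma=\frac{3\rho/2}{2/\pi+\epsilon}.$$
By (18), $\log n\ll\Lambda\ll n$. In particular, $\gamma\le2$ for large $n$.

*Diffusion distances.* Each $(e_i-e_j)^TA(e_i-e_j)$ is distributed as $2\sum_ld_lg_l^2/\sum_lg_l^2$, with independent standard Gaussians $g_l$. Since $d_l\le1$, it is at most $\rho$ with probability at most $2e^{-c_\epsilon\Lambda}$. A union bound shows that all these distances exceed $\rho$ with high probability.

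*Depth of the optimum.* Let $x$ be a global minimizer. Comparison with $\sigma(\phi_2)$ gives $x^TAx/n\ge R_*\ge2/\pi-\epsilon$ with high probability. By (2) and (19), its depth is at most $4\epsilon$, and $x^TAx/n\le2/\pi+\epsilon$.

If $\operatorname{gap}_k(Ax;x)>\frac32\rho$, then $Ax$ satisfies (3). By (4), it therefore suffices to prove
$$\mathbb E[w_{k,\gamma}(R);\,\chi\le4\epsilon]\to0.\tag{20}$$

*Probability of a wide gap.* The rank-one case of (4) gives
$$\mathbb E\,w_{k,\gamma}(R_0)=\mathbb P\big(\operatorname{gap}_k(g;\sigma(g))\ge\gamma\langle g,\sigma(g)\rangle/n\big).$$
Outside an event of probability $e^{-cn}$, we have $\langle g,\sigma(g)\rangle/n\ge\sqrt{2/\pi}-\epsilon$, and the two order statistics defining this gap lie in $[-\epsilon,\epsilon]$.

Apply the normal distribution function to the entries of $g$. The resulting uniform order statistics, of ranks $n/2-k+1$ and $n/2+k$, must then differ by at least
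$$\gamma\big(\sqrt{2/\pi}-\epsilon\big)\frac{1-\epsilon}{\sqrt{2\pi}}=\Big(\frac32-O(\epsilon)\Big)\frac\Lambda n\ge1.45\,\frac\Lambda n.$$
Their difference has the law of the $(2k-1)$st smallest of $n$ uniform variables. By Chernoff's bound, this event has probability at most
$$\mathbb P\big(\operatorname{Bin}(n,1.45\Lambda/n)\le2k\big)\le\exp\big(10k-1.45(1-e^{-5})\Lambda\big)\le e^{-1.4\Lambda}.$$

On the other hand, $r\Sigma(0)=(\zeta(5/2)+o(1))\Lambda$ by (18), and $\zeta(5/2)<1.342$. For small $\epsilon$, (17) gives $V\le1.35\Lambda$ on $[0,5\epsilon]$. Lemma 8 now bounds the left side of (20) by $Cne^{-0.05\Lambda}=o(1)$.

Theorem 4 gives $\log(2N_t)\ge k/512$ with high probability. By (18), this is the required lower bound.

(b) Since $\mathbb P_\Phi(N_t\ge2)\le\bar N_t-1$, Theorem 5(c) gives $N_t=1$ with high probability.

Lemma 11 gives $d_3\to0$. Comparing the optimum $x$ with $\sigma(\phi_2)$ yields
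$$\langle\phi_2,x\rangle^2\ge\langle\phi_2,\sigma(\phi_2)\rangle^2-nd_3.$$
Realize $\phi_2$ through a Gaussian vector $g$ as before, and choose the sign of $x$ so that $\langle g,x\rangle\ge0$. Then, in probability,
$$2\sum_{i:\,x_i\ne\sigma(g)_i}|g_i-\operatorname{median}(g)|=\langle g,\sigma(g)-x\rangle=o(n).$$
The empirical law of $g$ converges to a law without atoms, so this sum has $o(n)$ terms. ∎

### A.6 Theorem 7

*Proof.* By Theorem 2, it suffices to treat $t=\theta t_*$ with $\theta=1\pm\epsilon$. Then $r\asymp n^{2/5}$ and
$$\Sigma_*r-t\Delta=(\theta^{-3/2}-\theta)\,\Delta t_*.\tag{21}$$
Keep $\xi_j$ and $V$ for the original Gaussian spectrum, and use hats for the modified one. Thus $\hat\xi_2=0$, and $\hat\xi_j=t\Delta+\xi_j$ for $j\ge3$.

Suppose $\theta=1-\epsilon$. Apply Lemma 10 to the modified spectrum at an index $j\ge3$ with $\xi_j\to z_*$. Compared with the proof of Theorem 5(a), only the factor with $i=2$ changes, and it becomes $e^{-t\Delta+O(1)}$. Hence
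$$\log\bar N_t\ge\Sigma_*r-t\Delta-o(r).$$
By (21), this exceeds $\epsilon\Delta t_*$ for large $n$.

Suppose $\theta=1+\epsilon$. Since $\hat\xi_3\ge t\Delta\gg\ell$, Lemma 9 applies to the modified spectrum. It shows that depths at most $\ell'$ contribute $(1+o(1))\hat Z_2=1+o(1)$.

For greater depths, the sums defining $\hat V(t\Delta+z)$ and $V(z)$ differ only in the term $i=2$. Whenever $t\Delta+z\ge\ell'$, this gives
$$\hat V(t\Delta+z)\le V(z)-t\Delta+\max(-z,0)+2.$$
If $z\le-\log n$, then $V(z)\le2ne^z\le2$, so $\hat V(y)\le4-y$ at $y=t\Delta+z$. If $-\log n\le z\le5t$, use (17) together with $V(z)\le V(0)$ for $z\le0$. By (21),
$$\hat V(t\Delta+z)\le\Sigma_*r-t\Delta+o(r)\le-cn^{2/5}.$$
Lemma 8 now shows that depths greater than $\ell'$ contribute $o(1)$. Hence $\bar N_t\to1$ in probability, and $\mathbb P(N_t=1)\to1$. ∎
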